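# Optimal Forecasting for Gaussian Processes with Scale-Dependent Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotic cost of forecasting a Gaussian time series whose memory follows no parametric model. The logarithm of the transfer function is assumed to equal $\int_0^1 d(a)z(1-az)^{-1}da$ plus a term analytic beyond the unit disc. Here $d(a)$, the memory parameter at time scale $1/(1-a)$, is an arbitrary bounded measurable function. The class contains ARFIMA processes, fractional Gaussian noise, the sampled fractional Ornstein–Uhlenbeck process and all aggregates of AR(1) processes with nonnegative coefficients, with unknown mean. Under fixed bounds on $d$ and on the analytic term, the minimax excess mean squared error of a one-step forecast from $n$ observations, relative to the innovation variance, is
$$(1+o(1))\,\frac{(\log n)^2}{2\pi^2 n}.$$
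It is attained by one least squares regression on predetermined moving averages of the differenced data, which needs only an upper bound on the order of integration. The lower bound holds in every neighbourhood of every stationary member of the class, even when the mean and the innovation variance are known. At a fixed horizon, both bounds are multiplied by the squared cumulative impulse response.

## 1 Introduction

Fractional Gaussian models are often fitted in order to forecast. This is true of the ARFIMA model (Granger, 1980; Hosking, 1981). It is also true of fractional Brownian motion (fBm), fractional Gaussian noise (fGn) and the fractional Ornstein–Uhlenbeck (fOU) process, which are now standard models of volatility (Gatheral, Jaisson and Rosenbaum, 2018).

Estimation within such a model is well understood. Building on Dahlhaus (1989), Lieberman, Rosemarin and Rousseau (2012) and Cohen et al. (2013), Takabatake, Yu and Zhang (2025) show that the exact maximum likelihood estimator (MLE) of all parameters, including the mean, is efficient under long memory, short memory and anti-persistence. They motivate the result by forecasting, and they compare estimators by their forecasts of realized volatility.

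Their theory leaves the type of memory free, but it takes the parametric family as known. A forecast depends on the memory at every time scale, and no single exponent describes that. A slowly reverting fOU process behaves like fBm over short spans and like a stationary process over long ones. Measurement error changes the shortest scales, and aggregation can produce a different exponent at each scale. If the family is wrong at some of these scales, the fitted forecast need not approach the optimal one. We therefore ask how well one can forecast when the memory varies with the time scale in an unknown way.

Existing results do not settle this question.

- In a correctly specified parametric model the excess forecast error has order $1/n$. See Chan, Huang and Ing (2013) for ARFIMA models and Song (2026) for a local minimax statement.
- The usual nonparametric method is a long autoregression (Goldenshluger and Zeevi, 2001; Ing and Wei, 2003; Poskitt, 2007). For ARFIMA$(0,d,0)$ with $d\ne0$, using $k$ lags costs about $d^2/k$. Balancing this against an estimation error $k/n$ gives only the order $n^{-1/2}$.
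- The HAR model of Corsi (2009) regresses on averages over three chosen time scales. It comes with no theory of how many scales are needed or where they belong.
- Hazan, Singh and Zhang (2017) use predetermined filters to predict linear dynamical systems with real poles. Rashidinejad, Jiao and Russell (2020) obtain polylogarithmic cumulative regret against Kalman predictors of this type. These are the closest results known to us. They are upper bounds, and they do not identify the power of the logarithm or the constant.

We replace the memory parameter by a bounded measurable function of the time scale, with no smoothness requirement. For the resulting Gaussian class, defined in Assumption 1, we prove three results.

First, one explicit regression has relative excess one-step error $(1+o(1))(\log n)^2/(2\pi^2n)$, uniformly over the class. The same realization is used for fitting and forecasting. Unknown means, unit roots and noninvertibility are allowed, given an upper bound on the order of integration.

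Second, no forecast has a smaller worst-case constant on any neighbourhood of any stationary member. In the sense of Akaike (1969), ignorance of the memory structure thus costs asymptotically $(\log n)^2/(2\pi^2)$ parameters. This number does not depend on the strength or the sign of the memory.

Third, both statements extend to every fixed horizon, and the minimax cumulative one-step regret is asymptotic to $(\log n)^3/(6\pi^2)$.

Several ingredients are borrowed. Mixtures of exponentials represent fractional processes in Granger (1980) and Carmona and Coutin (1998). Regression on rational filters with fixed poles is classical in system identification (Wahlberg, 1991; Ninness, Hjalmarsson and Gustafsson, 1999). Our poles follow the tapered clustering used in rational approximation (Newman, 1964; Trefethen, Nakatsukasa and Weideman, 2021). Related asymptotics are known for Hankel matrices (Widom, 1966) and for the entropy of Laplace transforms (Gao, Li and Wellner, 2010). The lower bound adapts the van Trees inequality (Gill and Levit, 1995).

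Section 2 defines the model and the forecast and states the results. Section 3 gives examples, and Section 4 concludes. The proofs are in the appendices.

## 2 The Forecast and Its Asymptotic Properties

### 2.1 Notation and Model

Let $B$ be the backshift operator and $L=\log n$. For functions on the unit circle $z=e^{i\omega}$, write $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f\,d\omega$ and $\|f\|^2=\langle|f|^2\rangle$, and let $\|f\|_\infty$ be the supremum norm. Let $H^2$ be the space of power series with real, square summable coefficients. We split a power series as
$$\phi=[\phi]_h+z^h\{\phi\}_h,$$
where $[\phi]_h$ is a polynomial of degree less than $h$.

We consider transfer functions
$$\psi(z)=\sum_{j\ge0}\psi_jz^j=\exp\left(\int_0^1 d(a)\frac{z}{1-az}\,da+g(z)\right),\qquad g(z)=\sum_{k\ge1}g_kz^k, \tag{2.1}$$
and call $d$ the *memory profile*. A constant profile with $g=0$ gives $\psi=(1-z)^{-d}$. In general, $d(a)$ multiplies a filter with time scale $1/(1-a)$.

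**Assumption 1.** Let $M\ge2$ and $1\le r\le M$ be integers.

1. The function $d$ is real and measurable, $|d|\le M$, and $d(a)\le r$ for $a>1-1/M$.
2. The $g_k$ are real and $|g_k|\le Me^{-k/M}$.
3. For some $\sigma>0$ and independent standard normal variables $\{\varepsilon_t\}_{t\in\mathbb Z}$,
$$Y_t:=(1-B)^rX_t=\sigma C(B)\varepsilon_t\quad(t>r),\qquad C(z):=(1-z)^r\psi(z).$$
The values $X_1,\dots,X_r$ are constants or square integrable functions of $\{\varepsilon_t\}_{t\le r}$.

Let $\mathcal G(M,r)$ be the set of such processes. The function $C$ has profile $d-r$. Since $\operatorname{Re}\{z/(1-az)\}\ge-1$ in the disc, $\|C\|_\infty$ is bounded in terms of $M$. Since $\log C\in H^2$, the function $C$ is outer and $\sigma\varepsilon_t$ is the innovation of $Y_t$.

If $\psi\in H^2$, then $X_t=\mu+\sigma\psi(B)\varepsilon_t$ belongs to $\mathcal G(M,r)$ for every $\mu\in\mathbb R$. We call it a *stationary member*. Its spectral density is $s^X=\sigma^2|\psi|^2/(2\pi)$.

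Fix a horizon $h\ge1$. An oracle who knows the model and the infinite past forecasts $X_{n+h}$ by
$$X^*_{n+h}=X_{n+h}-\sigma\sum_{j<h}\psi_j\varepsilon_{n+h-j}.$$
A *forecast* $\widetilde X$ is any measurable function of $X_1,\dots,X_n$. Its *regret* under a process $\mathbb P$ is
$$\mathcal R_{n,h}(\widetilde X,\mathbb P)=\frac{\mathbb E(X_{n+h}-\widetilde X)^2}{\sigma^2}-\sum_{j<h}\psi_j^2=\frac{\mathbb E(\widetilde X-X^*_{n+h})^2}{\sigma^2}.$$
Write $\bar\psi_h(\mathbb P)=\psi_0+\dots+\psi_{h-1}$, so that $\bar\psi_1=1$.

### 2.2 The Multiscale Least Squares Forecast

Set
$$T=\lfloor L-\tfrac32\log L\rfloor,\quad \tau=e^T,\quad \ell=\lceil(\log L)^2\rceil,\quad J=\lceil L^{3/2}\rceil,\quad m=\lceil nL^{-1/4}\rceil .$$
Let $\mathcal X$ be the multiset in $(0,1]$ that consists of the points
$$x_j=\tau^{-1}e^{\pi\sqrt{2j}},\qquad 1\le j\le\lfloor T^2/(2\pi^2)\rfloor, \tag{2.2}$$
together with $2\ell$ copies of each of $e^{-1},\dots,e^{-T}$ and $3J$ copies of $1$. Its size is
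$$D=L^2/(2\pi^2)+O(L^{3/2}).$$
Define
$$a(x)=\frac{1-x}{1+x},\qquad q(z)=\prod_{x\in\mathcal X}(1-a(x)z),\qquad \mathcal K=\mathcal K(\mathcal X)=\{p/q:\deg p<D\},$$
where $p$ ranges over real polynomials. For any basis $\phi_1,\dots,\phi_D$ of $\mathcal K$, the regressors are
$$Z_t=\big([\phi_j]_m(B)Y_t\big)_{j\le D}.$$
The points (2.2) contribute the exponential moving averages $\sum_{k<m}a(x_j)^kY_{t-k}$. The other $o(D)$ points contribute iterated moving averages and ordinary lags.

The response is $U_t=\beta(B)Y_{t+h}$ with $\beta=[(1-z)^{-r}]_h$. Then $X_{t+h}-U_t$ is a known linear combination of $X_{t-r+1},\dots,X_t$. For $r=1$ we have $U_t=X_{t+h}-X_t$.

With sums over $m+r\le t\le n-h$, put
$$V=\sum_tZ_tZ_t^\top,\qquad \widehat U_n=Z_n^\top V^{-1}\sum_tZ_tU_t .$$
We set $\widehat U_n=0$ instead if $V$ is singular, if the leverage $Z_n^\top V^{-1}Z_n$ exceeds one, or if $n$ is too small for these definitions. The forecast is
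$$\widehat X_{n+h}=(X_{n+h}-U_n)+\widehat U_n .$$
It does not depend on $M$ or on the choice of basis.

**Theorem 2.1.** For fixed $M$, $r$ and $h$,
$$\lim_{n\to\infty}\ \sup_{\mathbb P\in\mathcal G(M,r)}\left|\frac{n}{(\log n)^2}\,\mathcal R_{n,h}(\widehat X_{n+h},\mathbb P)-\frac{\bar\psi_h(\mathbb P)^2}{2\pi^2}\right|=0 .$$

The proof is in Section A.2.

### 2.3 Minimax Optimality

Let $\mathbb P_0$ be a stationary member with profile $d_0$. Let $\mathcal N(\mathbb P_0,\delta)$ be the set of stationary processes of the form (2.1) with the same $\mu$, $\sigma$ and $g$ and with $|d-d_0|\le\delta$.

**Theorem 2.2.** For every stationary member $\mathbb P_0$ of $\mathcal G(M,r)$, every $\delta>0$ and every fixed $h$,
$$\liminf_{n\to\infty}\ \frac{n}{(\log n)^2}\ \inf_{\widetilde X}\ \sup_{\mathbb P\in\mathcal N(\mathbb P_0,\delta)}\mathcal R_{n,h}(\widetilde X,\mathbb P)\ \ge\ \frac{\bar\psi_h(\mathbb P_0)^2}{2\pi^2}.$$

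The infimum covers nonlinear forecasts and forecasts that use knowledge of $\mathbb P_0$. For $\delta\le1$ the neighbourhood lies in $\mathcal G(M+1,r+1)$, and $\bar\psi_h$ is continuous in the profile. Hence the two theorems match as $\delta\to0$. For $h=1$ no such limit is needed.

**Corollary 2.3 (Minimax regret).** Let $\mathcal P\subset\mathcal G(M,r)$ contain some $\mathcal N(\mathbb P_0,\delta)$. For example, $\mathcal P$ may be $\mathcal G(M,r)$. Then
$$\inf_{\widetilde X}\sup_{\mathbb P\in\mathcal P}\mathcal R_{n,1}(\widetilde X,\mathbb P)\sim\frac{(\log n)^2}{2\pi^2n},\qquad \inf_{(\widetilde X_{t+1})}\sup_{\mathbb P\in\mathcal P}\sum_{t=r}^n\mathcal R_{t,1}(\widetilde X_{t+1},\mathbb P)\sim\frac{(\log n)^3}{6\pi^2}.$$
The forecasts of Section 2.2 attain both.

Theorem 2.2 and Corollary 2.3 are proved in Section A.3.

### 2.4 Comparison with Parametric Forecasts

**Remark 2.1.** Relative to the parametric order $1/n$, dropping the model costs a factor of order $(\log n)^2$. By Theorem 2.2, the whole cost is already due if the profile may depart from that of a given model by an arbitrarily small fixed amount. The theorem applies in particular to forecasts computed from the exact MLE of any parametric family.

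**Remark 2.2.** Takabatake, Yu and Zhang (2025) show that the optimal rate for estimating $\mu$ depends on the memory. Here the mean has no first-order effect: the forecast uses only differences and the last $r$ levels, while the lower bound allows $\mu$ to be known.

**Remark 2.3.** Assumption 1 makes the spectral density analytic away from frequency zero. The class therefore does not contain every spectral density allowed by Takabatake, Yu and Zhang (2025). It does contain their three examples, and it does not require a power law at zero.

## 3 Examples

The following criterion is proved in Section A.4. Measures are finite and nonnegative, and $0^0=1$.

**Proposition 3.1.** Let $X$ be a nonconstant stationary Gaussian process with autocovariance $\gamma$.

(a) We have $\gamma(k)=\int_{[0,1)}a^{|k|}\nu(da)$ for some measure $\nu$ if and only if $X$ is a stationary member with $g=0$ and $0\le d\le1$.

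(b) Suppose that $\gamma(k)=\pm\int_{[0,1)}a^{k-1}\nu(da)$ for $k\ge1$, and that $X$ has a spectral density that is continuous and positive on $(0,\pi]$. Then $X$ is a stationary member of $\mathcal G(M,1)$ for some $M$, with $0\le\pm d\le1$.

### 3.1 ARFIMA Processes

For an ARFIMA$(p,d,q)$ process whose autoregressive and moving average roots lie outside the closed unit disc, the profile is the constant $d$. The function $g$ is the logarithm of the ARMA transfer function. Any real $d\le r$ is allowed, including noninvertible and nonstationary values.

### 3.2 Fractional Gaussian Noise and the fOU Process

Let $B^H$ be an fBm, let $\Delta>0$ and $\kappa\ge0$, and set
$$\zeta_t=\int_{(t-1)\Delta}^{t\Delta}e^{-\kappa(t\Delta-u)}\,dB^H_u .$$
For $H=1/2$ this is white noise. For $H\neq1/2$ and $k\ge1$, Lemma 2.1 of Cheridito, Kawaguchi and Maejima (2003) gives
$$\operatorname{Cov}(\zeta_{t+k},\zeta_t)=H(2H-1)\int_0^\Delta\!\!\int_0^\Delta e^{-\kappa(u+v)}(k\Delta+u-v)^{2H-2}\,du\,dv .$$
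The function $y^{2H-2}$ is a mixture of decaying exponentials, and the spectral density of $\zeta$ is continuous and positive on $(0,\pi]$. Thus Proposition 3.1(b) applies with the sign of $2H-1$.

The case $\kappa=0$ is fGn. Summation adds one to the profile, so sampled fBm is covered with $r=1$ if $H\le1/2$ and with $r=2$ otherwise.

For $\kappa>0$, the sampled stationary fOU process satisfies $(1-e^{-\kappa\Delta}B)(X_t-\mu)\propto\zeta_t$. Its profile is that of $\zeta$ plus the indicator of $(0,e^{-\kappa\Delta})$. It is covered with $r=1$ for every $H\in(0,1)$.

When $H\le1/2$, independent Gaussian white noise may be added to the observations of fBm or fOU. This only changes $\gamma(0)$ and adds an atom at zero to $\nu$.

### 3.3 Aggregated Autoregressions

The processes in Proposition 3.1(a) are Granger's (1980) aggregates of independent AR(1) processes, with an arbitrary distribution of nonnegative coefficients. They form a subset of $\mathcal G(2,1)$ that contains $\mathcal N(\mathbb P_0,1/8)$ when $\mathbb P_0$ is ARFIMA$(0,1/4,0)$. By Corollary 2.3, the minimax one-step regret for an aggregate with unknown mixing distribution is asymptotic to $(\log n)^2/(2\pi^2n)$.

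## 4 Conclusion

Under Assumption 1, an arbitrary dependence of memory on the time scale costs a forecaster asymptotically as much as $(\log n)^2/(2\pi^2)$ parameters. A linear regression attains this bound, and (2.2) says where its time scales belong.

The results are first-order and asymptotic. The remainders in the proofs vanish only at logarithmic rates, and the auxiliary regressors were chosen for the proofs. We make no claim about finite-sample performance. Non-Gaussian innovations, spectral singularities away from zero and horizons that grow with $n$ are not treated.

## References

Akaike, H. (1969). Fitting autoregressive models for prediction. *Ann. Inst. Statist. Math.* 21, 243–247.

Aronszajn, N. and W. F. Donoghue (1956). On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *J. Analyse Math.* 5, 321–388.

Carmona, P. and L. Coutin (1998). Fractional Brownian motion and the Markov property. *Electron. Commun. Probab.* 3, 95–107.

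Chan, N. H., S.-F. Huang and C.-K. Ing (2013). Moment bounds and mean squared prediction errors of long-memory time series. *Ann. Statist.* 41, 1268–1298.

Cheridito, P., H. Kawaguchi and M. Maejima (2003). Fractional Ornstein–Uhlenbeck processes. *Electron. J. Probab.* 8, no. 3.

Cohen, S., F. Gamboa, C. Lacaux and J.-M. Loubes (2013). LAN property for some fractional type Brownian motion. *ALEA* 10, 91–106.

Corsi, F. (2009). A simple approximate long-memory model of realized volatility. *J. Financ. Econom.* 7, 174–196.

Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. *Ann. Statist.* 17, 1749–1766.

Gao, F., W. V. Li and J. A. Wellner (2010). How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.* 138, 4331–4344.

Gatheral, J., T. Jaisson and M. Rosenbaum (2018). Volatility is rough. *Quant. Finance* 18, 933–949.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

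Goldenshluger, A. and A. Zeevi (2001). Nonasymptotic bounds for autoregressive time series modeling. *Ann. Statist.* 29, 417–444.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *J. Econometrics* 14, 227–238.

Hazan, E., K. Singh and C. Zhang (2017). Learning linear dynamical systems via spectral filtering. *Adv. Neural Inf. Process. Syst.* 30.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

Ing, C.-K. and C.-Z. Wei (2003). On same-realization prediction in an infinite-order autoregressive process. *J. Multivariate Anal.* 85, 130–155.

Krein, M. G. and A. A. Nudelman (1977). *The Markov Moment Problem and Extremal Problems*. Amer. Math. Soc.

Lieberman, O., R. Rosemarin and J. Rousseau (2012). Asymptotic theory for maximum likelihood estimation of the memory parameter in stationary Gaussian processes. *Econometric Theory* 28, 457–470.

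Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

Ninness, B., H. Hjalmarsson and F. Gustafsson (1999). The fundamental role of general orthonormal bases in system identification. *IEEE Trans. Automat. Control* 44, 1384–1406.

Poskitt, D. S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. *Ann. Inst. Statist. Math.* 59, 697–725.

Rashidinejad, P., J. Jiao and S. Russell (2020). SLIP: Learning to predict in unknown dynamical systems with long-term memory. *Adv. Neural Inf. Process. Syst.* 33.

Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

Takabatake, T., J. Yu and C. Zhang (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.

Trefethen, L. N., Y. Nakatsukasa and J. A. C. Weideman (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147, 227–254.

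Wahlberg, B. (1991). System identification using Laguerre models. *IEEE Trans. Automat. Control* 36, 551–562.

Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. Amer. Math. Soc.

Widom, H. (1966). Hankel matrices. *Trans. Amer. Math. Soc.* 121, 1–35.

## A Appendix: Proof of Theorems

### A.1 Preliminaries

Throughout, $n$ is large. The letter $c$ denotes large constants and $c'$ small positive ones. These constants, those implied by $\lesssim$, and all $o(\cdot)$ terms depend only on $M$ and $h$, and in Section A.3 also on $\eta$. Note that $\ell^c=L^{o(1)}$, and that $\psi_0,\dots,\psi_{h-1}$ are bounded over the class.

**A change of variables.** Let $s=(1-z)/(1+z)$. The unit circle becomes the line $s=iy$, with $|y|=\tan(|\omega|/2)$ and $d\omega/(2\pi)=dy/(\pi(1+y^2))$. The points $z=0$ and $z=1/a(x)$ become $s=1$ and $s=-x$. If $f(x)=d(a(x))$, substitution gives
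$$\int_0^1d(a)\frac{z}{1-az}\,da=\int_0^1f(x)\left(\frac1{s+x}-\frac1{1+x}\right)dx=:\mathcal I[f]. \tag{A.1}$$
We regard profiles as functions of $a$ or of $x$, as convenient.

**An orthonormal basis.** For any multiset $\{x_1,\dots,x_D\}\subset(0,1]$, put $a_j=a(x_j)$. The Takenaka–Malmquist functions
$$e_j(z)=\frac{\sqrt{1-a_j^2}}{1-a_jz}\prod_{i<j}\frac{z-a_i}{1-a_iz}$$
form an orthonormal basis of the corresponding space $\mathcal K$ (Walsh, 1969). On the circle, $|e_j|^2$ is the Poisson kernel at $a_j$. It has mean one, maximum $1/x_j$ and Fourier coefficients $a_j^{|l|}$. With $k_0=\sum_j|e_j|^2$, the Cauchy–Schwarz inequality gives
$$|\phi|^2\le k_0\|\phi\|^2\qquad(\phi\in\mathcal K). \tag{A.2}$$

The logarithms of the points (2.2) are at least $1/T$ apart, so these points sum to $O(T)$. For the multiset of Section 2.2, summing $1/x$, $x^{-1/2}$ and $x$ therefore gives
$$1\le k_0\lesssim\tau\ell,\qquad \|k_0\|\lesssim\sqrt\tau\,\ell,\qquad \langle k_0(1-\cos l\omega)\rangle\lesssim|l|L^{3/2}. \tag{A.3}$$

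### A.2 Proof of Theorem 2.1

We need the following approximation result, which is proved in Section B.2.

**Proposition A.1.** Under Assumption 1:

(i) There is $P=p/q$, with $p$ real, $\deg p\le D$ and $P(0)=1$, such that
$$\|PC-1\|_\infty\lesssim1,\qquad\|PC-1\|^2\lesssim1/\tau.$$

(ii) Every $\phi\in\mathcal K$ satisfies
$$|\phi C|^2\le\ell^ck_0\|\phi C\|^2,\qquad\|(\phi-[\phi]_m)C\|_\infty\le n^{-1}\|\phi C\|.$$

By scale equivariance we take $\sigma=1$. Let $N\sim n$ be the number of terms in the regression, and recall that $\tau\asymp nL^{-3/2}$.

**Step 1: The population regression.** By part (ii), the space $\{[\phi]_mC:\phi\in\mathcal K\}$ has dimension $D$. The forecast does not depend on the basis, so we may assume that $Z_t=\chi(B)\varepsilon_t$, where $\chi=(\chi_1,\dots,\chi_D)^\top$ is an orthonormal basis of this space.

Let $k=\sum_j|\chi_j|^2$ and $\Gamma_l=\mathbb EZ_{t+l}Z_t^\top$. Part (ii) implies $k\le\ell^ck_0$. By (A.3), for $|l|<h$,
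$$K:=\|k\|_\infty+\|k\|^2\le\tau\ell^c,\qquad \operatorname{tr}\Gamma_l=\langle k\cos l\omega\rangle=D+o(D). \tag{A.4}$$
The spectral matrix $\chi\chi^*$ has trace, operator norm and Frobenius norm all equal to $k$. Hence, for nonrandom scalars $v_t$ and matrices $A_t$,
$$\mathbb E\Big|\sum_tv_tZ_t\Big|^2\le K\sum_tv_t^2,\qquad \mathbb E\Big|\sum_tA_tZ_t\Big|^2\le K\sum_t\|A_t\|_F^2,\qquad \sum_l\|\Gamma_l\|_F^2=\sum_l(\operatorname{tr}\Gamma_l)^2\le K. \tag{A.5}$$

Put $\Psi=[\psi]_h=[\beta C]_h$. Then
$$U_t=\Psi(B)\varepsilon_{t+h}+\{\beta C\}_h(B)\varepsilon_t,$$
and the second term is the oracle forecast of $U_t$.

Let $\widetilde\Psi=[\beta/P]_h$ and $\phi^\circ=z^{-h}(\beta-\widetilde\Psi P)$. A count of degrees shows that $\phi^\circ\in\mathcal K$. Since $\widetilde\Psi=[\Psi/(PC)]_h$, part (i) gives $\|\widetilde\Psi-\Psi\|_\infty\lesssim\tau^{-1/2}$. Therefore
$$\{\beta C\}_h-\phi^\circ C=z^{-h}(\widetilde\Psi PC-\Psi)$$
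is bounded and has squared norm $O(1/\tau)$. By part (ii), the same holds with $[\phi^\circ]_m$ in place of $\phi^\circ$.

Let $b$ be the residual of the orthogonal projection of $\{\beta C\}_h$ on the span of $\chi$. It differs from the function just bounded by an element of that span with norm $O(\tau^{-1/2})$. Hence
$$\|b\|^2\lesssim1/\tau,\qquad \|b\|_\infty\lesssim1+\sqrt{K/\tau}\le\ell^c. \tag{A.6}$$
The residual of the population regression of $U_t$ on $Z_t$ is $\epsilon_t=\epsilon_t^0+b_t$, where $\epsilon^0_t=\Psi(B)\varepsilon_{t+h}$ and $b_t=b(B)\varepsilon_t$. Both terms are uncorrelated with $Z_t$, and the transfer function of $\epsilon_t$ is bounded by $\ell^c$.

Set $S=N^{-1/2}\sum_tZ_t\epsilon_t$ and $\Delta=V/N-I$. Whenever the least squares value is used,
$$\widehat X_{n+h}-X^*_{n+h}=N^{-1/2}\Big(Z_n^\top S-(\Delta Z_n)^\top(I+\Delta)^{-1}S\Big)-b_n . \tag{A.7}$$

**Step 2: The main term.** Split $S=S^0+S^b$ according to $\epsilon_t=\epsilon_t^0+b_t$. For $t\le t'$, the vector $Z_t$ is independent of $\epsilon^0_{t'}$. Wick's formula and (A.4) therefore give
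$$\mathbb E|S^0|^2=\sum_{|l|<h}\Big(1-\frac{|l|}N\Big)\operatorname{tr}\Gamma_l\,\operatorname{Cov}(\epsilon_l^0,\epsilon_0^0)=D\bar\psi_h^2+o(D).$$
Each of the two Wick terms in $\mathbb E|S^b|^2$ is at most $K\|b\|^2\le\ell^c$. For the first this follows from (A.5). For the second it follows from $\sum_l|\operatorname{Cov}(Z_l,b_0)|^2=\langle k|b|^2\rangle$. Thus $\mathbb E|S|^2=D\bar\psi_h^2+o(D)$.

We apply Lemma B.1 with $W=Z_n$. The matrix of derivatives of $S$ is
$$N^{-1/2}\sum_t\big(\Gamma_{t-n}\epsilon_t+Z_tv_t^\top\big),\qquad v_t=\operatorname{Cov}(Z_n,\epsilon_t),\qquad\sum_t|v_t|^2\le\ell^cD .$$
By (A.5), its Frobenius norm and its trace both have second moment at most $\ell^cKD/N=o(D)$. Therefore
$$\mathbb E(Z_n^\top S)^2=D\bar\psi_h^2+o(D). \tag{A.8}$$

**Step 3: The Gram matrix.** Wick's formula and (A.5) give $\mathbb E\|\Delta\|_F^2\le2K/N$. Applying Lemma B.1 to each row of $\Delta$, and then (A.5), we obtain
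$$\mathbb E|\Delta Z_n|^2\le3\,\mathbb E\|\Delta\|_F^2+\mathbb E\Big|\frac1N\sum_t\big(\Gamma_{t-n}+(\operatorname{tr}\Gamma_{t-n})I\big)Z_t\Big|^2\lesssim\frac KN+\frac{K^2}{N^2}\to0 .$$
The $L^4$ and $L^2$ norms of Hilbert-valued Gaussian polynomials of bounded degree are comparable. Hence
$$\mathbb E\big(|\Delta Z_n|^2|S|^2\big)=o(D). \tag{A.9}$$

Let $\mathcal A$ be the event that $\lambda_{\min}(V)\ge N/4$ and $|Z_n|^2\le N/4$. The variable
$$\lambda_{\min}(V)^{1/2}=\min_{|v|=1}\Big(\sum_t(v^\top Z_t)^2\Big)^{1/2}$$
is a $\sqrt K$-Lipschitz function of the innovations. Its median is at least $\frac34\sqrt N$, because $\mathbb E\|\Delta\|_F^2\to0$. Gaussian concentration gives
$$\mathbb P(\mathcal A^c)\le e^{-N/(32K)}+e^{-c'N}.$$
Since $N/K\ge L^{3/2}\ell^{-c}$, this is smaller than every power of $1/n$.

**Step 4: Conclusion.** On $\mathcal A$ the leverage is at most one and $\|(I+\Delta)^{-1}\|_{\mathrm{op}}\le4$. In particular, (A.7) holds there.

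The leverage rule ensures that $\widehat U_n^2\le\sum_tU_t^2$ always. The forecast error and $Z_n^\top S$ thus have fourth moments at most $n^c$, and $\mathcal A^c$ contributes $o(1/n)$ to their second moments.

Finally, $\mathbb Eb_n^2\lesssim1/\tau=o(D/n)$. Combining (A.7)–(A.9) gives $\mathcal R_{n,h}=(\bar\psi_h^2+o(1))D/N$, uniformly over the class. ∎

### A.3 Proof of Theorem 2.2 and Corollary 2.3

**Proposition A.2.** Fix $\eta\in(0,1)$. For every large integer $i$ there is a random profile $f^{(i)}$ with
$$\sup|f^{(i)}|+\|\mathcal I[f^{(i)}]\|_\infty\le2^{-i\eta/3}$$
and with the following property. Let $2^i\le n<2^{i+1}$, let $\mathbb P_0$ be a stationary member of $\mathcal G(M,M)$, and add $f^{(i)}$ to its profile. Then every forecast has average regret at least
$$\big((1-\eta)^2\bar\psi_h(\mathbb P_0)^2-o(1)\big)\frac{L^2}{2\pi^2n},$$
uniformly in $\mathbb P_0$.

*Proof.* We may take $\mu=0$ and $\sigma=1$. Let $\psi$ be the transfer function of $\mathbb P_0$, and let $\Psi=[\psi]_h$.

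By Step 1 of Section A.2, $X^*_{n+h}-b_n$ is a linear combination of the observations. Hence (A.6) gives
$$\inf_{\deg p<n}\|\{\psi\}_h-p\psi\|^2\lesssim L^{3/2}/n. \tag{A.10}$$
Nothing else from Section A.2 is needed, so we now redefine
$$T=(1-\eta)\log2^i,\qquad\tau=e^T\asymp n^{1-\eta},\qquad D=\lfloor T^2/(2\pi^2)\rfloor .$$
Let $x_1,\dots,x_D$ be the points (2.2) for these values, and let $e_1,\dots,e_D$ be the corresponding basis.

**Step 1: Perturbations with bounded profiles.** By partial fractions,
$$E_j(s):=ze_j(z)=\sum_lc_{jl}\Big(\frac{x_l}{s+x_l}-\frac{x_l}{1+x_l}\Big).$$
The $l$th bracket is a multiple of $z/(1-a_lz)$ and has norm $\sqrt{x_l}/(1+x_l)$.

The distance from a normalized Szegő kernel to the span of other such kernels is the modulus of their Blaschke product at its point. For the $l$th kernel this distance is
$$\prod_{l'\ne l}\frac{|x_l-x_{l'}|}{x_l+x_{l'}}\ge L^{-c}(\tau x_l)^{-1/2},$$
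by Lemma B.2(b). Therefore $|c_{jl}|\le L^c\sqrt\tau$.

We now spread each pole over a short interval. Let $\iota=i^{-4}$ and
$$f_j=\iota^{-1}\sum_lc_{jl}\mathbf 1_{(x_le^{-\iota},\,x_l)},\qquad u_j=\mathcal I[f_j]=\iota^{-1}\int_0^\iota\big(E_j(se^w)-E_j(e^w)\big)\,dw .$$
Then $|f_j|\le L^c\sqrt\tau$, and $f_j$ vanishes for $a>1-1/\tau$. By (A.1), the $k$th Taylor coefficient of $u_j$ satisfies
$$|u_{j,k}|\le L^c\sqrt\tau\,e^{-k/\tau}/k. \tag{A.11}$$
In particular $\|u_j\|_\infty\le L^c\sqrt\tau$.

Next we compare $u_j$ with $ze_j$. We have $s\,\partial_s=-\frac12(1-z^2)\partial_z$, and $|1-z|\le2|1-az|$ on the circle. Logarithmic differentiation of $ze_j$ thus gives $\|sE_j'(s)\|\lesssim D$. Dilation of $s$ by $e^w$ changes the measure $dy/(1+y^2)$ by a bounded factor. Subtracting the value at $s=1$ is an orthogonal projection. Hence
$$\|u_j-ze_j\|\lesssim\iota D\lesssim L^{-2}. \tag{A.12}$$

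Let $\theta_1,\dots,\theta_D$ be independent with density $\rho^{-1}\cos^2(\pi\theta/(2\rho))$ on $[-\rho,\rho]$, where $\rho=i2^{-i/2}\asymp L/\sqrt n$. Denote their joint density by $\varpi$. Put $f^{(i)}=\sum_j\theta_jf_j$ and $u=\sum_j\theta_ju_j$. Then
$$\sup|f^{(i)}|+\|u\|_\infty\le L^cn^{-\eta/2},\qquad\|u\|\le L^cn^{-1/2}. \tag{A.13}$$
The perturbed transfer function is $\psi e^u\in H^2$.

**Step 2: Reduction to a linear target.** For $\phi\in H^2$ write $\mathsf X(\phi)=(\phi e^u)(B)\varepsilon_n$. Its variance is $(1+o(1))\|\phi\|^2$.

Let $\mathcal S=\{p\psi:\deg p<n\}$, and let $\Pi$ be the orthogonal projection on $\mathcal S$. For $\phi=p\psi\in\mathcal S$ we have $\mathsf X(\phi)=p(B)X_n$, which is a statistic that does not involve $\theta$.

Apply (A.10) with horizon one and sample size $n-k-1$, and multiply by $z^{k+1}$. Using the trivial bound one when $n-k$ is small, we get
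$$\operatorname{dist}(z^k,\mathcal S)^2\lesssim L^{3/2}/(n-k)\qquad(0\le k<n). \tag{A.14}$$
Let $\Pi_0$ be the projection on polynomials of degree less than $n$. Both projections have rank $n$, so
$$\|\Pi-\Pi_0\|_F^2=2\sum_{k<n}\operatorname{dist}(z^k,\mathcal S)^2\lesssim L^{5/2}. \tag{A.15}$$

Put $v_j=\{\Psi u_j\}_h$ and $w_j=u_j/z$. Split their Taylor series at $n/2$. By (A.11) and (A.14), both lie within $L^cn^{-\eta/2}$ of $\mathcal S$.

The oracle forecast is $\mathsf X(e^{-u}\{\psi e^u\}_h)$. Since $[\psi e^u]_h=[\Psi e^u]_h$, we have in $H^2$
$$e^{-u}\{\psi e^u\}_h=\{\psi\}_h+e^{-u}\{\Psi(e^u-1)\}_h=\{\psi\}_h+\sum_j\theta_jv_j+O(\|u\|_\infty\|u\|).$$
Define the statistics
$$A_0=\mathsf X(\Pi\{\psi\}_h),\qquad A_j=\mathsf X(\Pi v_j),\qquad W_j=\mathsf X(\Pi w_j),$$
and let $A=(A_1,\dots,A_D)^\top$. By (A.10) and (A.13), uniformly in $\theta$,
$$\mathbb E_\theta\big(X^*_{n+h}-A_0-\theta^\top A\big)^2=o(L^2/n). \tag{A.16}$$

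By (A.12), $\|\Pi w_j-e_j\|\lesssim L^{-2}$. The covariance matrix $\Sigma$ of $W$ is therefore $I+o(1)$ in operator norm. Likewise $\Pi v_j=\sum_{l<h}\psi_l\{e_j\}_{h-1-l}+O(L^{-2})$. The inner product of $\{e_j\}_l$ and $e_j$ is $a_j^l$, and $\sum_j(1-a_j)\lesssim L$. Hence
$$\mathbb E_\theta W^\top A=D\bar\psi_h(\mathbb P_0)+o(D). \tag{A.17}$$

**Step 3: The score.** Let $p_\theta$ be the density of the sample and $S=\nabla_\theta\log p_\theta$. The variance of $p(B)X_n$ is $\|p\psi e^u\|^2$, and its derivative in $\theta_j$ is $\langle2\operatorname{Re}u_j\,|p\psi e^u|^2\rangle$. In standardized coordinates $\xi$ we thus have
$$S_j=\tfrac12(\xi^\top Q_j\xi-\operatorname{tr}Q_j),\qquad Q_j=\Pi_\theta\mathsf M_j\Pi_\theta .$$
Here $\mathsf M_j$ is multiplication by $2\operatorname{Re}u_j$, and $\Pi_\theta$ is the projection on $e^u\mathcal S$.

We have $\Pi_\theta=e^u\Pi e^{-u}\Pi_\theta$ and $\|\mathsf M_j\Pi_0\|_F^2=2n\|u_j\|^2$. By (A.12), (A.13) and (A.15),
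$$\|Q_j\|_F\le e^{2\|u\|_\infty}\big(\|\mathsf M_j\Pi_0\|_F+2\|u_j\|_\infty\|\Pi-\Pi_0\|_F\big)\le(1+o(1))\sqrt{2n}.$$
Hence $\mathbb E_\theta|S|^2=\frac12\sum_j\|Q_j\|_F^2\le(1+o(1))nD$.

Apply Lemma B.1 to $\Sigma^{-1/2}W$ and $\Sigma^{1/2}S$. Since $\|Q_j\|_{\mathrm{op}}\le L^c\sqrt\tau$ and $D\le L^2$, the derivative terms are at most $L^c\tau$. Thus
$$\mathbb E_\theta(W^\top S)^2\le(1+o(1))nD.$$
From now on $\mathbb E$ also averages over $\theta$. The prior contributes
$$\mathbb E(W^\top\nabla\log\varpi)^2\le2D\pi^2/\rho^2=o(nD).$$

**Step 4: Conclusion.** Let $\widetilde X$ be a forecast with finite average regret. Integration by parts in $\theta$, with the sample held fixed, gives
$$\mathbb E\Big[(\widetilde X-A_0-\theta^\top A)\,W^\top(S+\nabla\log\varpi)\Big]=\mathbb EW^\top A .$$
By the Cauchy–Schwarz inequality, (A.17) and Step 3,
$$\mathbb E(\widetilde X-A_0-\theta^\top A)^2\ge\big(\bar\psi_h(\mathbb P_0)^2-o(1)\big)D/n .$$
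Now use (A.16) and $D\sim(1-\eta)^2L^2/(2\pi^2)$. ∎

*Proof of Theorem 2.2.* We have $\mathbb P_0\in\mathcal G(M,M)$. For large $n$, the prior of Proposition A.2 is supported on $\mathcal N(\mathbb P_0,\delta)$. The supremum of the regret is at least its average. Let $\eta\to0$. ∎

*Proof of Corollary 2.3.* The first assertion follows from the two theorems. The cumulative upper bound follows by summing Theorem 2.1, since the leverage rule bounds each of the finitely many initial terms uniformly over the class.

For the cumulative lower bound, add $\sum_{i\ge i_0}f^{(i)}$ to the profile of $\mathbb P_0$, with independent summands. For large $i_0$, the resulting process is stationary and its profile is within $\min(\delta,1)$ of $d_0$. The same holds if one summand is omitted.

For $2^i\le t<2^{i+1}$, condition on all summands except $f^{(i)}$ and apply Proposition A.2 with $M+1$ in place of $M$. Under this single prior, the average regret at time $t$ is at least $((1-\eta)^2-o(1))(\log t)^2/(2\pi^2t)$. Sum over $t$ and let $\eta\to0$. ∎

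### A.4 Proof of Proposition 3.1

We use two forms of the exponential representation of Stieltjes transforms (Aronszajn and Donoghue, 1956; Krein and Nudelman, 1977). First, the formula
$$(1+\lambda)\int\frac{\mathfrak m(dt)}{\lambda+t}=\exp\int_0^1\frac{\xi(t)\,dt}{\lambda+t} \tag{A.18}$$
is a bijection between probability measures $\mathfrak m$ on $[0,1]$ and measurable functions $\xi:[0,1]\to[0,1]$, up to null sets. Second, for every finite measure $\mathfrak m$ on $[0,1]$ and either sign,
$$1\pm\int\frac{\mathfrak m(dt)}{\lambda+t}=\exp\Big(\pm\int_{\mathbb R}\frac{\xi(t)\,dt}{\lambda+t}\Big), \tag{A.19}$$
where $0\le\xi\le1$ has compact support. Moreover, $\xi(t)=0$ wherever the left side is analytic and positive at $\lambda=-t$.

Take $\lambda=\tan^2(\omega/2)$ and $t=x^2$. By (A.1),
$$2\operatorname{Re}\mathcal I[f]=\text{const}+\int_0^1\frac{f(\sqrt t)\,dt}{\lambda+t}.$$
For $a=a(x)$, direct summation gives
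$$\sum_{k\in\mathbb Z}a^{|k|}e^{ik\omega}=\frac{x(1+\lambda)}{\lambda+x^2},\qquad2\sum_{k\ge1}a^{k-1}\cos k\omega=-(1+x)+\frac{x(1+x)^2}{\lambda+x^2}.$$

(a) The first identity shows that $s^X$ is proportional to the left side of (A.18), with $\mathfrak m\propto x\,\nu$. This gives the profile $f(x)=\xi(x^2)$. Conversely, such a profile determines $\mathfrak m$. Integrability of $s^X$ forces $\int x^{-1}d\mathfrak m<\infty$, so that $\nu\propto x^{-1}\mathfrak m$ is a finite measure on $[0,1)$.

(b) By Abel summation and the second identity, $s^X(\omega)/s^X(\pi)$ has the form (A.19). Positivity for $\lambda>0$ shows that $\xi$ vanishes for $t<0$. The part of $\xi$ on $(0,1)$ gives the profile. The part on $t>1$ corresponds to values of $a$ in a compact subset of $(-1,0]$. It contributes geometrically decaying Taylor coefficients, which form $g$.

In both cases $\psi$ is outer and $|\psi|^2\propto s^X$, so $\psi$ is the Wold transfer function of $X$. ∎

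## B Appendix: Auxiliary Results

### B.1 Two Lemmas

The first lemma is the usual isometry for the Gaussian divergence.

**Lemma B.1.** Let $W_1,\dots,W_D$ be the first coordinates of a standard Gaussian vector, and let $\partial_i$ be the corresponding partial derivatives. Let $S_1,\dots,S_D$ be centred quadratic forms in that vector. Then
$$\mathbb E(W^\top S)^2=\mathbb E|S|^2+\mathbb E\sum_{i,j}\partial_iS_j\,\partial_jS_i+\mathbb E\Big(\sum_j\partial_jS_j\Big)^2 .$$
The middle term is bounded in modulus by $\mathbb E\sum_{i,j}(\partial_iS_j)^2\le2\mathbb E|S|^2$.

*Proof.* Let $\Xi=\sum_j(W_jS_j-\partial_jS_j)$. Gaussian integration by parts gives $\mathbb E\,\Xi F=\mathbb E\sum_jS_j\partial_jF$ for every polynomial $F$. Taking $F=\Xi$ and integrating by parts once more shows that $\mathbb E\,\Xi^2$ is the sum of the first two terms. Taking the linear function $F=\sum_j\partial_jS_j$ gives $\mathbb E\,\Xi F=0$. The final bound follows from $\mathbb E|\nabla S_j|^2=2\mathbb ES_j^2$. ∎

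After a rotation, the lemma applies to any orthonormal linear forms $W_i$. For a linear form $A$ we then have $\partial_iA=\operatorname{Cov}(A,W_i)$.

For $0\le\vartheta\le1$ define
$$G_\vartheta(u)=\log\left|\frac{e^{u+i\vartheta}+1}{e^{u+i\vartheta}-1}\right|=\operatorname{artanh}\frac{\cos\vartheta}{\cosh u}=2\sum_{k\ge1\text{ odd}}\frac{e^{-k|u|}\cos k\vartheta}{k}.$$
This function decreases in $|u|$ and in $\vartheta$, and $G_\vartheta(u)\ge c'e^{-|u|}$. Termwise integration gives
$$\int_{\mathbb R}G_\vartheta(u)\,du=\pi(\pi/2-\vartheta).$$
This integral is the source of the constant in the theorems.

**Lemma B.2.** Let $T\ge10$, and let $t_j=\pi\sqrt{2j}$ for $1\le j\le T^2/(2\pi^2)$.

(a) For $-1\le w\le T+1$,
$$\sum_jG_{1/T}(w-t_j)\ge w/2-c\log T-cTe^{w-T}.$$

(b) For every $l$,
$$\sum_{j\ne l}G_0(t_l-t_j)\le t_l/2+c\log T.$$

*Proof.* The counting function of the $t_j$ differs by at most one from the distribution function of the measure $\pi^{-2}u\,du$ on $[0,T]$. So if $F$ is continuous and vanishes at infinity, then $\sum_jF(t_j)$ differs from $\pi^{-2}\int_0^TuF(u)\,du$ by at most the total variation of $F$.

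(a) The total variation of $G_{1/T}$ is $O(\log T)$. Also,
$$\int_0^TuG_{1/T}(w-u)\,du\ge\int_{\mathbb R}uG_{1/T}(w-u)\,du-\int_T^\infty uG_0(w-u)\,du .$$
The first integral on the right equals $w\pi(\pi/2-1/T)$. The second is $O(Te^{w-T})$.

(b) Consecutive points differ by $2\pi^2/(t_j+t_{j+1})\ge1/T$. We may therefore replace $G_0$ by $\min\{G_0,G_0(1/T)\}$, whose total variation is $O(\log T)$. Finally,
$$\int_0^TuG_0(t_l-u)\,du\le\int_{\mathbb R}(t_l+|v|)G_0(v)\,dv\le\pi^2t_l/2+c.\qquad∎$$

### B.2 Proof of Proposition A.1

The modulus of $C$ may vary by a power of $n$ over the relevant frequencies, and we need a small relative error. We first remove this variation with a rational factor of degree $O(L)$.

**Step 1: Factorization.** Let $f(x)=d(a(x))-r$, so that $C=\exp(\mathcal I[f]+g)$ and $|f|\le2M$. Put $I(v)=\int_0^vf(e^{-u})\,du$. Let $f^\flat$ equal $\lfloor I(j)\rfloor-\lfloor I(j-1)\rfloor$ on $(e^{-j},e^{-j+1})$ for $1\le j\le T$, and let it vanish below $1/\tau$. Then
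$$C=\frac{\Lambda e^g}{RF},\qquad\Lambda=e^{\mathcal I[f\mathbf 1_{(0,1/\tau)}]},\qquad R=e^{-\mathcal I[f^\flat]},\qquad F=e^{-\mathcal I[f\mathbf 1_{(1/\tau,1)}-f^\flat]}.$$
Each factor equals one at $z=0$.

*The factor $\Lambda$.* Since $f\le0$ on $(0,1/\tau)$, we have $|\Lambda|\lesssim1$. By (A.1),
$$|\log\Lambda(iy)|\lesssim\log\big(1+1/(\tau|y|)\big)+1/\tau.$$
Hence
$$\|\Lambda-1\|^2\lesssim1/\tau,\qquad|\Lambda|\ge\ell^{-c}\ \text{ for }|\omega|\ge c'/(\tau\ell). \tag{B.1}$$

*The factor $R$.* Since $f^\flat$ takes integer values, $R$ is a constant multiple of $\prod_{j=0}^T(s+e^{-j})^{n_j}$, where the $n_j$ are integers with $|n_j|\le4M+2$ and $\sum_jn_j=0$. On the circle, $n^{-c}\le|R|\le n^c$.

*The factor $F$.* This factor is analytic in $s$ on the Riemann sphere outside $[-1,-1/\tau]$. We have $\log F(s)=\Phi(1)-\Phi(s)$, where
$$\Phi(s)=\int_0^T\frac{(f-f^\flat)(e^{-v})}{1+se^v}\,dv .$$
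By the choice of $f^\flat$, the numerator and its primitive are both bounded.

Suppose that $|\arg s|\le\pi-\vartheta$ with $0<\vartheta\le1$. Where $|v+\log|s||\le1$, we use
$$|1+se^v|\ge c'\big(\vartheta+|v+\log|s||\big).$$
On each of the two remaining intervals, $1/(1+se^v)$ is bounded and has bounded variation, so we integrate by parts. This gives
$$|\log F(s)|\lesssim\log(2/\vartheta). \tag{B.2}$$
In particular $|F|\asymp1$ on the circle.

**Step 2: Proof of (i).** Let $\mathcal X'$ consist of the points (2.2), $\ell$ copies of each of $e^{-1},\dots,e^{-T}$, and $J$ copies of $1$. Put
$$\mathcal B(s)=\prod_{x'\in\mathcal X'}\frac{s-x'}{s+x'},\qquad\Omega=\{-xe^{i\varphi}:e^{-T-1}\le x\le e,\ |\varphi|\le1/T\}.$$

Let $t=-xe^{i\varphi}\in\partial\Omega$ and $w=\log(\tau x)$. Lemma B.2(a) and the bound $G_\vartheta(u)\ge c'e^{-|u|}$ give
$$\log|\mathcal B(t)|\ge\sum_{x'\in\mathcal X'}G_{1/T}\big(\log(x/x')\big)\ge\frac w2-c\log T-cTe^{w-T}+c'\ell+c'Je^{w-T}.$$
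By (B.2), $|F|\le L^c$ on the two straight sides of $\partial\Omega$. On its two arcs, $|v+\log x|\ge1$ for all $v\in[0,T]$, so the same integration by parts gives $|F|\lesssim1$. Since $J/T\to\infty$ and $\ell/\log L\to\infty$, we conclude that
$$|F(t)/\mathcal B(t)|\le L^{-1}(\tau|t|)^{-1/2}\qquad(t\in\partial\Omega). \tag{B.3}$$

We now use the Hermite–Walsh construction (Walsh, 1969). For $s\notin\Omega$ let
$$\mathcal E(s)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{F(t)}{\mathcal B(t)}\frac{dt}{s-t}.$$
The function $F/\mathcal B-\mathcal E$ continues analytically to $\Omega$. It is therefore rational and finite at infinity, with poles only at the points of $\mathcal X'$ and of at most their multiplicities.

Consequently $F^\natural=F-\mathcal B\mathcal E$ is a real rational function whose poles lie among the points $-x'$, $x'\in\mathcal X'$, counted with multiplicity. Since $\mathcal B(1)=0$, it equals one at $s=1$.

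On the imaginary axis $|\mathcal B|=1$, and (B.3) gives
$$|F-F^\natural|(iy)\lesssim\frac1L\oint_{\partial\Omega}\frac{(\tau|t|)^{-1/2}\,|dt|}{|t|+|y|}\lesssim\frac1{L\sqrt{1+\tau|y|}} .$$
Thus $F^\natural/F-1$ is bounded and has squared norm $O(1/\tau)$.

Set $P=RF^\natural[e^{-g}]_J$. As a function of $z$, its poles lie at the points $1/a(x)$, $x\in\mathcal X$, with at most the multiplicities in $\mathcal X$. Here $x=1$ corresponds to $z=\infty$, and we use $4M+2\le\ell\le J$. Hence $P=p/q$ with $\deg p\le D$, and $P(0)=1$.

Finally,
$$PC=\Lambda\cdot(F^\natural/F)\cdot e^g[e^{-g}]_J .$$
The last factor is $1+O(e^{-c'J})$ by Assumption 1(2). Together with (B.1), this proves (i).

**Step 3: Proof of (ii).** The function $1/R$ also has the form $p/q$ with $\deg p\le D$. So for $\phi\in\mathcal K$, the function $\phi/R$ lies in the space built from two copies of $\mathcal X$. By (A.2),
$$|\phi/R|^2\le2k_0\|\phi/R\|^2 .$$
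By (A.3), the arc $|\omega|<c'/(\tau\ell)$ therefore carries at most half of $\|\phi/R\|^2$. Now (B.1) gives $\|\phi/R\|\le\ell^c\|\phi C\|$. Since $|\phi C|\lesssim|\phi/R|$, the first bound in (ii) follows. We also obtain $\|\phi\|\le n^c\|\phi C\|$.

For the second bound, let $|z|=1+1/(2\tau)$, $x\in\mathcal X$ and $a=a(x)$. Since $1-a\ge x\ge1/\tau$, we have $|1-az|\ge(1-a)/2$. Thus
$$\left|\frac{z-a}{1-az}\right|^2=1+\frac{(1-a^2)(|z|^2-1)}{|1-az|^2}\le1+\frac c{\tau x}.$$
Because $\sum_{x\in\mathcal X}1/x\lesssim\tau\ell$, every $e_j$ is bounded by $\sqrt\tau\,e^{c\ell}\le n^c$ on this larger circle. Cauchy's estimates give
$$\|\phi-[\phi]_m\|_\infty\le n^ce^{-m/(3\tau)}\|\phi\|.$$
Since $m/\tau\ge L^{5/4}$ and $\|C\|_\infty\lesssim1$, the second bound in (ii) follows. ∎
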